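\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Kantian Transformations: Choice Principles in Random Games with More Than Two Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galeazzi and Franke compared four payoff transformations by their average fitness in random symmetric $2\times2$ games, and found regret to be favored. We ask what is selected when all linear transformations compete and games have $n\ge3$ actions. Although matching is uniform and types are unobservable, the answer involves the \emph{Kantian} payoff $\pi(a,a)$, which an action earns if the co-player chooses it too. For i.i.d.\ payoffs with a bounded density and finite variance, every decision criterion that ignores the labels of the co-player's actions, regret minimization included, is invaded by slightly Kantian players. For i.i.d.\ Gaussian payoffs and flat beliefs, we compute the meta-game between linear transformations and find that it is a potential game. In this meta-game every stable type puts positive weight on the Kantian payoff, and every fixed type that does so is stable once $n$ is large. For each $n\ge3$ the potential singles out one transformation, $\pi(a,a)+\pi(a,b)-\pi(b,a)$, which is evolutionarily stable among linear types and risk-dominates all the others. With two actions it chooses exactly as a regret minimizer does.
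\end{abstract}

\section{Preamble}

\begin{quotation}
\textit{Act only in accordance with that maxim through which you can at the same time will that it become a universal law.} \cite{Kant}
\end{quotation}

A player who knows nothing about her co-player may treat the game as a decision problem, with the co-player's actions as states of nature. Maximin, regret minimization and expected utility under a flat belief all do this. They discard one piece of information: in a symmetric game, one of the states is that the other player does \emph{the same thing}.

There seems to be no reason to attend to that state when strangers are matched at random, since one's own choice cannot influence the other's. We will see that selection across many games can favor attending to it nonetheless.

\section{Intro}

Galeazzi and Franke \cite{GF15} let selection act on \emph{choice principles}. A player carries one transformation of payoffs from game to game, and her fitness is an average over random games. These averages form a \emph{meta-game}. For symmetric $2\times2$ games they compare actual payoffs, altruism, competitiveness and regret, and conclude in favor of regret.

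The first three of these transformations are linear, and under a flat belief the fourth is equivalent to the first. So it is natural to admit every linear transformation that does not depend on the names of the actions. Under a flat belief this adds exactly one dimension, the Kantian payoff $\pi(a,a)$. Which transformation is then selected?

With two actions and symmetrically distributed i.i.d.\ payoffs, regret minimization remains a best reply to every linear type (Proposition~\ref{p:two}). With three or more actions it is invaded. For every payoff distribution with a bounded density and finite variance, so is every other principle that treats the game as a decision problem (Proposition~\ref{p:invade}).

For Gaussian payoffs and flat beliefs we identify a successor. The meta-game between linear types has an exact potential, although the underlying games almost surely have none (Proposition~\ref{p:meta}). All of its stable types are partly Kantian (Proposition~\ref{p:kant}). The potential is maximized by an equal mixture of the Kantian type and the competitive type of \cite{GF15} (Proposition~\ref{p:winner}).

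\section{Evolution of preferences}

In a single game with unobservable preferences, uniform matching and equilibrium beliefs, selection essentially returns Nash behavior \cite{OV01,DEY07}. Alger and Weibull \cite{AW13} add assortative matching and obtain \emph{homo moralis}, with utility $(1-\kappa)\pi(a,b)+\kappa\pi(a,a)$. Their stable degree of morality $\kappa$ equals the index of assortativity, so it vanishes under uniform matching. Mixtures of Kantian concern and spite arise in group-structured populations \cite{AWL20}, and the related habit of quasi-magical thinking evolves in simulations on graphs \cite{KMS14}. Our results need no population structure. They differ from \cite{AW13} because, as in \cite{GF15}, players do not hold equilibrium beliefs and must use one simple rule in all games.

The meta-game approach is developed in \cite{FG14,GF17}. Monte Carlo comparisons of classical criteria generally favor expected utility maximization \cite{GG21}, and simulated contests between heuristics show the flat-belief payoff maximizer to be robust \cite{SH20}. Lensberg and Schenk-Hopp\'e \cite{LS21} evolve solution concepts across games by genetic programming. We know of no earlier work that finds Kantian types in a meta-game or solves one over all linear transformations.

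The score used by our winning type is known in another role. Antal et al.\ \cite{Antal} show that
\begin{equation}\label{e:L}
L_a=\frac1n\sum_b\big(\pi(a,a)+\pi(a,b)-\pi(b,a)-\pi(b,b)\big)
\end{equation}
ranks the strategies of one fixed game by abundance, under weak selection and rare mutation. It averages the pairwise risk-dominance margins of \cite{HS88}. Here, maximizing $L_a$ is itself the trait that selection picks out.

\section{The model}

A game has actions $A=\{1,\dots,n\}$, and $\pi_{ab}=\pi(a,b)$ is the fitness of playing $a$ against $b$. Unless stated otherwise, the $n^2$ payoffs are i.i.d.\ with a distribution $F$ that has a finite mean. We write
\[
R_a=\frac1n\sum_b\pi_{ab},\qquad C_a=\frac1n\sum_b\pi_{ba}
\]
for the row and column means.

\subsubsection*{Subjective preference types}

A \emph{linear type} is a transformation
\[
\tau(a,b)=\lambda\,\pi(a,b)+\sigma\,\pi(b,a)+\kappa\,\pi(a,a),\qquad(\lambda,\sigma,\kappa)\ne0,
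\]
taken up to a positive factor. The actual payoff, altruistic and competitive types of \cite{GF15} are $(1,0,0)$, $(1,1,0)$ and $(1,-1,0)$. Homo moralis of degree $\kappa$ is $(1-\kappa,0,\kappa)$. We put
\[
\tau^*=(1,-1,1).
\]

\subsubsection*{Epistemic types}

Linear types always hold the flat belief about the co-player. They therefore choose an action with the highest \emph{score}
\[
\lambda R_a+\sigma C_a+\kappa\pi_{aa}.
\]
The score of $\tau^*$ is $L_a$, up to a term that is the same for all actions.

\begin{remark}
Under the flat belief, every linear map on payoff matrices that commutes with relabeling the actions either chooses as some linear type does or is always indifferent.
\end{remark}

Indeed, the score of $a$ under such a map is a linear form invariant under the permutations that fix $a$. It is thus a combination of $R_a$, $C_a$, $\pi_{aa}$, the trace and the sum of all payoffs, with coefficients independent of $a$. The last two terms do not affect the choice.

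The other epistemic type of \cite{GF15}, radical uncertainty, gives the \emph{maximin player}, who maximizes $\min_b\pi_{ab}$, and the \emph{regret minimizer}, who minimizes $\max_b(\max_{a'}\pi_{a'b}-\pi_{ab})$. All these players break ties uniformly and independently.

\subsubsection*{Choice principles}

A \emph{choice principle} is a measurable map from games to mixed actions. We use the same letter for a principle and for the action it draws, so that the meta-game is
\[
U(f,g)=\E\,\pi(f,g).
\]
A \emph{decision criterion} is a principle that is unchanged when the columns of $\pi$ are permuted. Examples are maximin, regret minimization, the \emph{Laplace rule} $\ell$ that maximizes $R_a$, and any population mixture of these. The Laplace rule is the linear type $(1,0,0)$.

We say that $f$ \emph{invades} $g$ if $U(f,g)>U(g,g)$. A principle that can be invaded is not even neutrally stable. We call $g$ \emph{strictly stable} against a class if $U(f,g)<U(g,g)$ for every other $f$ in the class, which implies evolutionary stability. Finally, $g$ \emph{risk-dominates} $f$ if
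\[
U(g,g)+U(g,f)>U(f,g)+U(f,f).
\]

\section{Results}

We begin with general payoff distributions and then turn to Gaussian games.

\subsubsection*{Two actions}

With two actions, the new dimension is harmless.

\begin{proposition}\label{p:two}
Let $n=2$. The regret minimizer, the Laplace rule and $\tau^*$ are the same principle. If $F$ is symmetric about its mean, then $U(\ell,g)\ge U(f,g)$ for all linear types $f,g$.
\end{proposition}

\noindent\emph{Proof.} See Appendix.

\medskip
This covers the uniform distribution on $\{0,\dots,N\}$ used in \cite{GF15}.

\subsubsection*{Three or more actions}

\begin{proposition}\label{p:invade}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Suppose $F$ has a bounded density and finite variance. Then every decision criterion is invaded by homo moralis of every sufficiently small positive degree.
\item[(b)] Suppose $F$ has finite support with at least two points. Then the regret minimizer and the maximin player are invaded by $\ell$, and $\ell$ is invaded by homo moralis of every sufficiently small positive degree.
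\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix.

\medskip
Two Laplace players with a unique best row choose the same action, so they receive its diagonal payoff. A slightly Kantian mutant departs from them only when another row is nearly as good and has a better diagonal entry. She thereby escapes a poor diagonal payoff. The price is that, for a given row mean, a high diagonal entry lowers the rest of her row. With two actions this loss falls entirely on the entry she receives, whereas with $n$ actions it is spread over $n-1$ entries. Lemma~\ref{l:ineq} shows that for $n\ge3$ the balance is favorable, however skewed $F$ may be.

\subsubsection*{The Gaussian meta-game}

Now let $n\ge3$ and $F=N(0,1)$. The mean and variance are only a normalization. We identify the type $(\lambda,\sigma,\kappa)$ with the unit vector
\begin{equation}\label{e:w}
w\ \propto\ \big(\lambda+\kappa,\ \sigma+\kappa,\ \kappa\sqrt{n-2}\,\big).
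\end{equation}
Linear types then form a sphere, whose upper half $w_3>0$ consists of the types with $\kappa>0$.

Let $m_n$ be the expected maximum of $n$ independent standard normals. Let $Z\in\R^n$ be standard normal conditioned on $Z_1=Z_2\ge Z_k$ for all $k$, and let $Z'$ be an independent standard normal vector. For $\theta\in[0,\pi]$, define
\[
t(\theta)=\P\big(\text{the maximum of }Z_a\cos\theta+Z'_a\sin\theta\text{ is attained in }\{1,2\}\big),
\qquad q(\theta)=\frac{n\,t(\theta)-2}{2\sqrt{n-2}}.
\]

\begin{proposition}\label{p:meta}
Let $n\ge3$ and $F=N(0,1)$. For linear types $v,w$ at angle $\theta$,
\[
U(v,w)=\frac{m_n}{\sqrt n}\Big(v_1+w_2+q(\theta)(v_3+w_3)\Big).
\]
Hence $U(v,w)=\frac{m_n}{\sqrt n}\big(\Psi(v,w)+w_2-w_1\big)$, where
\[
\Psi(v,w)=v_1+w_1+q(\theta)(v_3+w_3)
\]
is symmetric. The meta-game is thus an exact potential game in the sense of \cite{MS96}.
\end{proposition}

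\noindent\emph{Proof.} See Appendix.

\medskip
Table~\ref{t:types} lists some values. Among types with $\kappa=0$, fitness differences do not depend on the co-player, and the Laplace rule is best. Coordination effects appear only when the Kantian dimension is admitted.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
type & $(\lambda,\sigma,\kappa)$ & fitness against itself\\
\hline
actual payoff & $(1,0,0)$ & $m_n/\sqrt n$\\
altruistic & $(1,1,0)$ & $m_n\sqrt{2/n}$\\
competitive & $(1,-1,0)$ & $0$\\
purely Kantian & $(0,0,1)$ & $m_n$\\
$\tau^*$ & $(1,-1,1)$ & $m_n\sqrt{n/(n+2)}$\\
\hline
\end{tabular}
\caption{Exact fitness of monomorphic populations in standard Gaussian games.}
\label{t:types}
\end{table}

\subsubsection*{Stable types}

\begin{proposition}\label{p:kant}
Let $F=N(0,1)$.
\begin{enumerate}
\item[(a)] For every $n\ge3$, each linear type with $\kappa\le0$ is invaded by a linear type.
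\item[(b)] Fix $(\lambda,\sigma,\kappa)$ with $\kappa>0$. For all sufficiently large $n$, this type is strictly stable against all linear types and all decision criteria.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix.

\medskip
So a fixed linear type is stable in all large games exactly when its Kantian weight is positive. This includes homo moralis of any fixed positive degree, with no assortativity at all.

\subsubsection*{Long-run selection}

Since many types can be stable, we ask which of them prevails. Consider the logit process of \cite{Blume}. There are $N\ge2$ players and a finite set of available types. At each step, a uniformly chosen player $i$ adopts type $v$ with probability proportional to $\exp\big(\beta\sum_{j\ne i}U(v,w^j)\big)$, where $w^j$ is the current type of player $j$.

\begin{proposition}\label{p:winner}
Let $n\ge3$ and $F=N(0,1)$. The pair $(\tau^*,\tau^*)$ is the unique maximizer of the potential. Consequently:
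\begin{enumerate}
\item[(a)] $\tau^*$ is strictly stable against all linear types;
\item[(b)] $\tau^*$ risk-dominates every other linear type;
\item[(c)] for every $N\ge2$ and every finite set of linear types containing $\tau^*$, the stationary distribution of the logit process concentrates, as $\beta\to\infty$, on the state in which everybody has type $\tau^*$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix.

\medskip
The weights of the winner do not depend on $n$, and at $n=2$ it is the regret minimizer. Its population earns $n/\sqrt{n+2}$ times as much as the best population of decision criteria (Table~\ref{t:types} and Lemma~\ref{l:criteria}). It still earns less than a purely Kantian population.

\subsubsection*{Assortative matching}

Suppose that a player meets her own type with probability $\rho\in[0,1]$, and a random member of the population otherwise. The meta-game becomes $U_\rho(v,w)=(1-\rho)U(v,w)+\rho\,U(v,v)$.

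\begin{corollary}\label{c:rho}
Let $n\ge3$ and $F=N(0,1)$. Then $U_\rho$ is a potential game, and Proposition~\ref{p:winner} holds for it with $\tau^*$ replaced by
\[
\frac{1+\rho}{2}\,\pi(a,a)+\frac{1-\rho}{2}\,\big(\pi(a,b)-\pi(b,a)\big).
\]
\end{corollary}

\noindent\emph{Proof.} See Appendix.

\medskip
In \cite{AW13} the Kantian payoff has weight $\rho$, and the remainder goes to self-interest. Here it has weight $(1+\rho)/2$, and the remainder goes to competitiveness.

\subsubsection*{Correlated payoffs}

Risk dominance of $\tau^*$ requires neither independent payoffs nor linear competitors.

\begin{proposition}\label{p:corr}
Let $n\ge2$, and let the payoffs be jointly Gaussian, with any law that is invariant under relabeling the actions and under which $L_a$ almost surely has a unique maximizer. Let $f$ be a pure choice principle that depends only on $(R_a,C_a,\pi_{aa})_{a\in A}$ and differs from $\tau^*$ with positive probability. Then $\tau^*$ risk-dominates $f$.
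\end{proposition}

\noindent\emph{Proof.} See Appendix.

\section{Conclusion}

In $2\times2$ games, minimizing regret, maximizing the row mean and maximizing average risk dominance are one principle. With more actions they separate, and under the distributional assumptions of Proposition~\ref{p:invade} the first two are unstable. In Gaussian games the third is the long-run winner among linear types with flat beliefs. Selection across games can thus produce a Kantian concern without kinship, reputation or observable preferences.

Some restriction on competitors is unavoidable: a principle that fails to play a symmetric Nash equilibrium with positive probability is invaded by one that best-replies to it game by game. Within our restrictions, two questions remain open. We have shown that $\tau^*$ resists regret minimizers and maximin players only for large $n$, apart from the two-action case. We also do not know which linear type is selected when $n\ge3$ and payoffs are not Gaussian.

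\appendix
\section*{Appendix}

Throughout, $\bar\pi$ is the mean of all entries, and we write
\begin{equation}\label{e:dec}
\pi_{ab}=\bar\pi+r_a+c_b+Y_{ab},\qquad r_a=R_a-\bar\pi,\quad c_b=C_b-\bar\pi .
\end{equation}
Let $y_a=Y_{aa}-\frac1n\sum_bY_{bb}$. Up to a term common to all actions, the score of a linear type is
\begin{equation}\label{e:score}
(\lambda+\kappa)r_a+(\sigma+\kappa)c_a+\kappa y_a .
\end{equation}

\subsection*{Proof of Proposition~\ref{p:two}}

Put $p=\pi_{11}-\pi_{21}$ and $p'=\pi_{12}-\pi_{22}$. The maximal regret of action 2 minus that of action 1 is $\max(p,p',0)-\max(-p,-p',0)$, which has the sign of $p+p'$. Also $L_1-L_2=2(R_1-R_2)=p+p'$. So the three principles coincide.

For $n=2$ we have $y=0$, so the choices of linear types depend only on $(r,c)$. If $F$ is symmetric about $x_0$, the map $\pi_{ab}\mapsto2x_0-\pi_{3-a,3-b}$ preserves the law of the game. It fixes $r$ and $c$ and changes the sign of $Y$. Hence $\E Y_{fg}=0$ and $U(f,g)=x_0+\E r_f+\E c_g$, which $f=\ell$ maximizes. \qed

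\subsection*{Proof of Proposition~\ref{p:invade}}

\begin{lemma}\label{l:criteria}
If $f$ and $g$ are decision criteria, then $U(f,g)=\E R_f$.
\end{lemma}

\begin{proof}
A uniformly random permutation of the columns preserves the law of the game and both mixed actions. Averaging over it replaces $\pi_{ab}$ by $R_a$.
\end{proof}

\begin{lemma}\label{l:ineq}
Let $n\ge3$, and let $x,x'\in\R^n$ have the same mean, each with pairwise distinct entries. Put
\[
\Gamma(x,x')=\sum_k\sum_{i\ne j}(x'_j-x_k)(x'_i-x_k)^+ .
\]
Then $\Gamma(x,x')+\Gamma(x',x)>0$.
\end{lemma}

\begin{proof}
We may assume that both means are zero. Then $\sum_{j\ne i}(x'_j-x_k)=-x'_i-(n-1)x_k$. Let $M_{ki}$ and $\mu_{ki}$ be the larger and the smaller of $x_k$ and $x'_i$. We have $\sum M_{ki}\mu_{ki}=0$ and $\sum(M_{ki}^2+\mu_{ki}^2)=n|x|^2+n|x'|^2$. Therefore
\begin{align*}
\Gamma(x,x')+\Gamma(x',x)&=-\sum_{k,i}\big(M_{ki}+(n-1)\mu_{ki}\big)(M_{ki}-\mu_{ki})\\
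&=n\Big(\sum_{k,i}\mu_{ki}^2-|x|^2-|x'|^2\Big).
\end{align*}
By symmetry, assume $\max x\ge\max x'$. The index $k$ of the largest entry of $x$, which is positive, contributes $|x'|^2$ to $\sum\mu_{ki}^2$. Each $k$ with $x_k<0$ contributes at least $nx_k^2$. Finally,
\[
\sum_{x_k>0}x_k^2\le\Big(\sum_{x_k>0}x_k\Big)^2=\Big(\sum_{x_k<0}x_k\Big)^2<(n-1)\sum_{x_k<0}x_k^2 .
\]
The last step is Cauchy--Schwarz. It is strict because there are either fewer than $n-1$ negative entries, or $n-1\ge2$ distinct ones. Thus $|x|^2<n\sum_{x_k<0}x_k^2$, and the claim follows.
\end{proof}

\noindent\emph{Part (a).} Homo moralis of degree $\kappa<1$ is the principle $f_\varepsilon$ that maximizes $R_a+\varepsilon\pi_{aa}$, where $\varepsilon=\kappa/(1-\kappa)$. Row means are almost surely distinct, so $U(f_\varepsilon,g)\to U(\ell,g)$ as $\varepsilon\downarrow0$, by dominated convergence. If the criterion $g$ differs from $\ell$ with positive probability, then Lemma~\ref{l:criteria} gives $U(\ell,g)>U(g,g)$, and we are done.

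It remains to treat $g=\ell$. By symmetry among the actions,
\[
D(\varepsilon):=U(f_\varepsilon,\ell)-U(\ell,\ell)=n(n-1)\,\E\big[(\pi_{21}-\pi_{11})\one\{\ell=1,\ f_\varepsilon=2\}\big].
\]
Write $R_1=\pi_{11}/n+W$. The variable $W$ is independent of $\pi_{11}$ and of the other rows. Its density $h$ is bounded and continuous, being a convolution of $n-1\ge2$ bounded densities. The event above requires $0<R_1-R_2<\varepsilon(\pi_{22}-\pi_{11})$. Integrating over $W$ and substituting $R_1=R_2+\varepsilon u$ gives
\[
\frac{D(\varepsilon)}{\varepsilon\, n(n-1)}=\E\Big[(\pi_{21}-\pi_{11})\int_0^{(\pi_{22}-\pi_{11})^+}h\big(R_2+\varepsilon u-\tfrac{\pi_{11}}n\big)\,\chi_\varepsilon(u)\,du\Big].
\]
Here $\chi_\varepsilon(u)$ indicates that $R_k<R_2+\varepsilon u$ and $R_k+\varepsilon\pi_{kk}<R_2+\varepsilon\pi_{22}$ for all $k\ge3$.

Let $p$ and $H$ be the density and the distribution function of a row mean. As $F$ has finite variance, dominated convergence shows that the right side tends to
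\begin{align*}
&\E\big[(\pi_{21}-\pi_{11})(\pi_{22}-\pi_{11})^+\,h\big(R_2-\tfrac{\pi_{11}}n\big)H(R_2)^{n-2}\big]\\
&\qquad=\int p(\nu)^2H(\nu)^{n-2}\;\E_\nu\big[(x'_1-x_1)(x'_2-x_1)^+\big]\,d\nu ,
\end{align*}
where under $\E_\nu$ the vectors $x,x'$ are independent rows conditioned to have mean $\nu$. The equality holds because $h(\nu-\pi_{11}/n)$ is the conditional density of $R_1$ at $\nu$, given $\pi_{11}$.

For almost every $\nu$ with $p(\nu)>0$, these rows are exchangeable and almost surely have distinct entries. The inner expectation therefore equals
\[
\frac{\E_\nu[\Gamma(x,x')+\Gamma(x',x)]}{2n^2(n-1)},
\]
which is positive by Lemma~\ref{l:ineq}. So $D(\varepsilon)>0$ for all small $\varepsilon>0$.

\medskip
\noindent\emph{Part (b).} Let $\alpha<\alpha'$ be two points of the support. With positive probability the first row is $(\alpha,\alpha',\dots,\alpha')$ and every other row is $(\alpha',\alpha,\dots,\alpha)$. All rows then have the same minimum and the same maximal regret, but the first has the largest mean. By Lemma~\ref{l:criteria}, $\ell$ invades both the maximin player and the regret minimizer.

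Now let $T$ be the set of rows with the largest mean $R^*$, and let $k=|T|$. For small $\varepsilon>0$, in every game $f_\varepsilon$ chooses a row of $T$ with the largest diagonal entry, while $\ell$ is uniform on $T$. Condition on the multiset of entries of each row, and on the diagonal. An off-diagonal entry of row $a\in T$ then has expectation $R^*-(\pi_{aa}-R^*)/(n-1)$. So the mutant expects
\[
R^*+\frac{n-k}{k(n-1)}\max_{a\in T}(\pi_{aa}-R^*).
\]
Given only the multisets, the variables $\pi_{aa}-R^*$, $a\in T$, are independent with mean zero. Their maximum has nonnegative expectation, and positive expectation if $k\ge2$ and some row of $T$ is nonconstant. With positive probability this happens with $k=2<n$: take two equal nonconstant rows, and all other entries minimal. Since $U(\ell,\ell)=\E R^*$, the mutant invades. \qed

\subsection*{Proof of Proposition~\ref{p:meta}}

Let $P_{ab}=\delta_{ab}-1/n$. The four terms of \eqref{e:dec} are orthogonal projections of a standard Gaussian matrix, hence independent. The vectors $r$ and $c$ have covariance $P/n$, and $\operatorname{Cov}(Y_{ab},Y_{a'b'})=P_{aa'}P_{bb'}$. It follows that $y$ has covariance $(1-2/n)P$. Gaussian regression, together with $\sum_ky_k=0$, gives
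\[
\E[Y_{ab}\mid y]=\frac n{n-2}\sum_kP_{ak}P_{bk}\,y_k=\frac{n\delta_{ab}y_a-y_a-y_b}{n-2}.
\]
Set $X_a=\big(\sqrt n\,r_a,\ \sqrt n\,c_a,\ \sqrt{n/(n-2)}\,y_a\big)$. Then $(X_a)_a$ has the law of $(\xi_a-\bar\xi)_a$, where $\xi_1,\dots,\xi_n$ are independent standard normal vectors in $\R^3$ with average $\bar\xi$. By \eqref{e:w} and \eqref{e:score}, type $w$ maximizes $\ip w{X_a}$. Moreover,
\begin{equation}\label{e:cond}
\sqrt n\,\E[\pi_{ab}\mid X]=X_{a,1}+X_{b,2}+\frac{n\delta_{ab}X_{a,3}-X_{a,3}-X_{b,3}}{\sqrt{n-2}}.
\end{equation}
Let $f$ and $g$ be the actions of $v$ and $w$. We claim that
\begin{equation}\label{e:mom}
\E X_f=m_nv,\qquad \E X_g=m_nw,\qquad \E[\one\{f=g\}X_f]=\tfrac12m_n\,t(\theta)\,(v+w).
\end{equation}
Substituting \eqref{e:mom} into \eqref{e:cond} proves the proposition.

Since $\bar\xi$ has mean zero and is independent of $X$, we may replace $X$ by $\xi$ in \eqref{e:mom}. The first two identities then hold because the components of the $\xi_a$ orthogonal to a type do not affect its choice. The third follows at once if $v=\pm w$, so assume otherwise.

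For a polyhedral cone $Q$ cut out by distinct hyperplanes with inward unit normals $\nu_j$, the divergence theorem applied to the Gaussian density gives
\[
\E[\one_Q\,\xi]=\frac1{\sqrt{2\pi}}\sum_j\nu_j\,\P\big(\xi\in Q\mid\ip{\nu_j}\xi=0\big).
\]
Put $Z_a=\ip v{\xi_a}$ and $p_0=\P(Z_1\ge Z_k\text{ for all }k\mid Z_1=Z_2)$. The cone $\{f=1\}$ has $n-1$ faces, and each normal has $\xi_1$-component $v/\sqrt2$. Hence
\[
\frac{m_n}n\,v=\E[\one\{f=1\}\xi_1]=\frac{n-1}{2\sqrt\pi}\,p_0\,v .
\]
The cone $\{f=g=1\}$ has $n-1$ such faces for $v$ and $n-1$ for $w$. We can write $\ip w{\xi_a}=Z_a\cos\theta+Z'_a\sin\theta$ with $Z'$ independent of $Z$. Each face for $v$ therefore has conditional probability $p_0\,t(\theta)/2$, and by symmetry so does each face for $w$. Thus
\[
\E[\one\{f=g=1\}\xi_1]=\frac{m_n}{n}\,\frac{t(\theta)}2\,(v+w).
\]
Summing over the $n$ actions gives \eqref{e:mom}. \qed

\subsection*{Proof of Proposition~\ref{p:kant}}

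\begin{lemma}\label{l:t}
The function $t$ is nonincreasing, with $t(0)=1$, $t(\pi/2)=2/n$, $t(\pi)=0$, and $t(\theta)\to1$ as $\theta\downarrow0$. There is a constant $\gamma>0$ such that $1-t(\theta)\ge\gamma\theta$ for all $n\ge3$ and $0\le\theta\le\pi/2$.
\end{lemma}

\begin{proof}
For $0<\theta<\pi$, the event defining $t(\theta)$ is
\[
Z'_k-\max(Z'_1,Z'_2)\le(Z_1-Z_k)\cot\theta\quad\text{for all }k\ge3 .
\]
The differences $Z_1-Z_k$ are almost surely positive, which gives monotonicity and the limit. The three values are immediate.

Let $G_n=Z_1-\max_{k\ge3}Z_k$, and let $\varphi,\Phi$ be the standard normal density and distribution function. For $\delta>0$,
\[
\P(G_n>\delta)=\frac{\int\varphi(x+\delta)^2\Phi(x)^{n-2}dx}{\int\varphi(x)^2\Phi(x)^{n-2}dx}=e^{-\delta^2}\,\E e^{-2\delta V_n},
\]
where $V_n$ has density proportional to $\varphi^2\Phi^{n-2}$. The likelihood ratio of $V_n$ to $V_3$ is nondecreasing, so $\P(G_n>\delta)\le\P(G_3>\delta)$. The variable $G_3$ is half-normal, so $\P(G_n\le\theta)\ge\gamma'\theta$ on $[0,\pi/2]$, with $\gamma'>0$ independent of $n$.

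Let $k$ be the index attaining $G_n$. The event defining $t(\theta)$ fails if $G_n\le\theta$ and $Z'_k-\max(Z'_1,Z'_2)>1$, because $\theta\cot\theta\le1$. The second condition is independent of the first and has a fixed positive probability.
\end{proof}

Put $s=1-t(\theta)$, $d=(2,0,\sqrt{n-2})$ and $z=(0,0,n/\sqrt{n-2})$. Then $\Psi(v,w)=\frac12\ip{d-sz}{v+w}$, and $\tau^*$ is the unit vector $d/|d|$. Write $v=w\cos\theta+u\sin\theta$, with $u$ a unit vector orthogonal to $w$. By Proposition~\ref{p:meta}, $U(v,w)-U(w,w)$ is a positive multiple of
\begin{equation}\label{e:gain}
\ip{d-sz}{u}\sin\theta-(1-\cos\theta)\ip dw-s(1+\cos\theta)\ip zw .
\end{equation}

\noindent\emph{Part (a).} Suppose $w_3\le0$, so that the last term of \eqref{e:gain}, taken with its sign, is nonnegative. If $w=-d/|d|$, take $\theta=\pi$. Otherwise $w$ is not parallel to $d$, and we can choose $u$ with $\ip du>0$. As $\theta\downarrow0$ we have $s\to0$, so \eqref{e:gain} is at least $\theta\ip du+o(\theta)$, which is positive for small $\theta$.

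\medskip
\noindent\emph{Part (b), linear competitors.} For a fixed type with $\kappa>0$ we have $w=(0,0,1)+O(n^{-1/2})$, while $d$ and $z$ both equal $(0,0,\sqrt n)+O(1)$. Hence $|\ip du|+|\ip zu|\le B$ for all $u$, with $B$ depending only on the type. For large $n$ we also have $\ip dw,\ip zw\ge\sqrt n/2$. So \eqref{e:gain} is at most
\[
B\sin\theta-\tfrac12\sqrt n\,\big(1-\cos\theta+s(1+\cos\theta)\big).
\]
The bracket is at least $\gamma\theta$ on $(0,\pi/2]$ by Lemma~\ref{l:t}, and at least $1$ on $[\pi/2,\pi]$. For large $n$, the expression is therefore negative for all $\theta\in(0,\pi]$.

\medskip
\noindent\emph{Part (b), decision criteria.} Let $g$ be the fixed type. By Proposition~\ref{p:meta}, $U(g,g)\sim m_n\sim\sqrt{2\log n}$. It suffices to show that $U(f,g)\le o(\sqrt{\log n})$, uniformly over decision criteria $f$.

Fix $K>0$, define $h_n$ by $n(1-\Phi(h_n))=K$, and let $J=\{a:\pi_{aa}\ge h_n\}$. The score of $a$, divided by $\kappa$, is $\pi_{aa}$ plus a centered normal variable of variance $O(1/n)$. With probability tending to one, all these perturbations are smaller than $n^{-1/3}$ in absolute value. In that case $g\in J$ as soon as some $\pi_{aa}$ exceeds $h_n+2n^{-1/3}$. Since $h_n=O(\sqrt{\log n})$, we get $\limsup_n\P(g\notin J)\le e^{-K}$. As $\E\max_{a,b}\pi_{ab}^2=O(\log n)$, Cauchy--Schwarz gives, for large $n$,
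\[
\E[\pi_{fg}\one\{g\notin J\}]\le B'e^{-K/2}\sqrt{\log n}
\]
with an absolute constant $B'$.

Let $N_b$ count the entries of column $b$ that are at least $h_n$, so that $\E N_b^2\le K+K^2$. Averaging over column permutations, which leave $f$ unchanged, gives
\begin{align*}
\E[\pi_{fg}\one\{g\in J\}]&\le\E\sum_{b\in J}\pi_{fb}^+=\frac1n\,\E\sum_bN_b\,\pi_{fb}^+\\
&\le\frac1n\Big(n(K+K^2)\;\E\max_a\sum_b\pi_{ab}^2\Big)^{1/2}\le\sqrt{3(K+K^2)} .
\end{align*}
In the last step, each of the $n$ sums $\sum_b\pi_{ab}^2$ has mean $n$ and variance $2n$, so their maximum has expectation at most $n+\sqrt{2n^2}<3n$. Letting $n\to\infty$ and then $K\to\infty$ finishes the proof. \qed

\subsection*{Proof of Proposition~\ref{p:winner} and Corollary~\ref{c:rho}}

We treat every $\rho\in[0,1]$; the proposition is the case $\rho=0$. Let $q_0=q(0)=\sqrt{n-2}/2$, so that $U(v,v)=\frac{m_n}{\sqrt n}(v_1+v_2+2q_0v_3)$. Define
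\[
\Psi_\rho(v,w)=\ip{\eta(\theta)}{v+w},\qquad \eta(\theta)=\big(1,\ \rho,\ (1-\rho)q(\theta)+2\rho q_0\big).
\]
By Proposition~\ref{p:meta}, $U_\rho(v,w)-\frac{m_n}{\sqrt n}\Psi_\rho(v,w)$ depends only on $w$. So the symmetric function $\Psi_\rho$ is a potential, up to a positive factor.

On the diagonal, $\Psi_\rho(w,w)=2\ip{\eta(0)}w$ has the maximum value $2|\eta(0)|$, attained only at $w^*=\eta(0)/|\eta(0)|$. By \eqref{e:w}, this is the type $(1-\rho,\,-(1-\rho),\,1+\rho)$.

Off the diagonal, $\Psi_\rho(v,w)\le2\cos(\theta/2)\,|\eta(\theta)|$. We use Lemma~\ref{l:t} in two cases.
\begin{itemize}
\item If $0<\theta\le\pi/2$, then $0\le q(\theta)\le q_0$. Hence $|\eta(\theta)|\le|\eta(0)|$, while $2\cos(\theta/2)<2$.
\item If $\theta>\pi/2$, then $-1\le q(\theta)\le0$, so the third coordinate of $\eta(\theta)$ lies in $[-1,(1+\rho)q_0]$. Hence $|\eta(\theta)|^2\le|\eta(0)|^2+1<2|\eta(0)|^2$, while $2\cos(\theta/2)<\sqrt2$.
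\end{itemize}
In both cases $\Psi_\rho(v,w)<2|\eta(0)|$. So $(w^*,w^*)$ is the unique maximizer.

For $v\ne w^*$, statement (a) is the inequality $\Psi_\rho(v,w^*)<\Psi_\rho(w^*,w^*)$, and statement (b) is $\Psi_\rho(v,v)<\Psi_\rho(w^*,w^*)$. For (c), the logit process is irreducible and satisfies detailed balance with respect to the weights
\[
\exp\Big(\beta\frac{m_n}{\sqrt n}\sum_{i<j}\Psi_\rho(w^i,w^j)\Big),
\]
as usual for potential games \cite{Blume}. The sum is maximal only when every $w^i$ equals $w^*$. \qed

\subsection*{Proof of Proposition~\ref{p:corr}}

Define the cyclic part of the game by
\[
K_{ab}=\pi_{ab}-\pi_{ba}-(R_a-C_a)+(R_b-C_b).
\]
Up to a factor, this is the harmonic component of \cite{CMOP11}. It is antisymmetric and has zero row sums. By \eqref{e:L},
\begin{equation}\label{e:rd}
\pi_{aa}+\pi_{ab}-\pi_{ba}-\pi_{bb}=L_a-L_b+K_{ab}.
\end{equation}
Let $S_k$ be any one of $R_k$, $C_k$, $\pi_{kk}$, and let $a\ne b$. Exchanging the labels $a$ and $b$ shows that $\E K_{ab}=0$, and that $\operatorname{Cov}(K_{ab},S_k)=0$ for $k\notin\{a,b\}$. The covariances $\operatorname{Cov}(K_{ab},S_a)$ are equal for all $b\ne a$ and sum to zero, so they vanish too. The case $k=b$ follows by antisymmetry.

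By joint normality, $K$ is therefore centered and independent of $(R_a,C_a,\pi_{aa})_a$. In particular it is independent of $f$ and of the action $g$ of $\tau^*$. Taking expectations in \eqref{e:rd} at $(a,b)=(g,f)$ gives
\[
U(g,g)+U(g,f)-U(f,g)-U(f,f)=\E\big[\max_aL_a-L_f\big]>0 .
\]
\qed

\end{document}
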